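# Inertia formulas and sum-of-squares decompositions for polynomial matrix-valued functions, and their applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi(X_1,\ldots,X_k)$ be a Hermitian matrix-valued function given by a polynomial expression with arbitrary matrix coefficients, all sizes being fixed. Suppose that $X_i$ and $X_i^*$ together occur $s_i$ times, and put $\kappa=\sum s_i^2$. We give a formula that determines the maximal inertias of $\phi$ up to a factor $2\kappa+2$ and an additive term $\kappa$. We prove that if $\phi$ is positive semi-definite everywhere, then $\phi=S^*S+E$, where $S$ is a polynomial matrix-valued function and every value of $E$ has rank at most $4\kappa(\kappa+1)$. Likewise, a function that is convex in the Löwner partial ordering is quadratic up to a term of bounded rank. None of these bounds depends on the coefficients or on the sizes. For fixed $\kappa$, semi-definiteness is decidable in polynomial time. The decomposition also holds for operator-valued functions.

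## 1. Introduction

A *polynomial matrix-valued function* is a map given by an expression built by sums and products from given matrices, variable matrices and their conjugate transposes. Tian [19] studied the quadratic function

$$
\phi(X_1,\ldots,X_k)=\Big(\sum_{i=1}^kA_iX_iB_i+C\Big)M\Big(\sum_{i=1}^kA_iX_iB_i+C\Big)^*+D, \tag{1.1}
$$

where $M$ and $D$ are Hermitian. For $k=1$ he obtained its extremal ranks and inertias from the linear formulas of [14]. For general $k$ he characterized semi-definiteness and left the extremal ranks and inertias open. He also asked for semi-definiteness criteria for (1.1) with $X_1=\cdots=X_k$, for inertia formulas for functions of higher degree such as

$$
(A_1X_1B_1+C_1)(A_2X_2B_2+C_2)M(A_2X_2B_2+C_2)^*(A_1X_1B_1+C_1)^*+D, \tag{1.2}
$$

and for extensions to operators.

A general theory exists in a different setting. Helton [9] and McCullough [15] proved that a noncommutative polynomial which is positive semi-definite on matrices of *all* sizes is a sum of Hermitian squares. They also proved that a polynomial which is convex on matrices of all sizes has degree at most two [10]. Recent extensions cover operator coefficients, rational functions and free products [11]. Convexity results in which the variables do not commute with the coefficients are given in [8]. There too the hypothesis ranges over unbounded sizes.

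The functions of [19] have one fixed size and arbitrary coefficients. In that setting every commutative polynomial occurs, so both theorems fail: Motzkin's form is nonnegative without being a sum of squares [16], and $x^4$ is convex. Known certificates at a fixed size use traces and denominators [13].

We show that both failures are confined to a term of bounded rank. The bound depends only on how often the variables occur. The same method gives an inertia formula, correct up to a constant factor, for every polynomial matrix-valued function. We do not obtain exact values, and Example 7.4 shows that computing them is NP-hard even for one fixed expression.

Throughout this paper,

- $\mathbb C_{\rm H}^n$ denotes the set of Hermitian matrices of order $n$;
- $r(A)$ and $A^\dagger$ denote the rank and the Moore–Penrose inverse of $A$;
- $i_+(A)$, $i_-(A)$ and $i_\le(A)$ denote the numbers of positive, negative and nonpositive eigenvalues of a Hermitian matrix or form;
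- $A|\mathcal U$ denotes the restriction of the form $w^*Aw$ to a subspace $\mathcal U$;
- $\succcurlyeq$ denotes the Löwner partial ordering, and $\mathrm i=\sqrt{-1}$.

## 2. Problem formulation

A rectangular variable is the off-diagonal block of a Hermitian variable. Hence we may assume that the variables are $Z_i\in\mathbb C_{\rm H}^{n_i}$, without changing the numbers of occurrences. Write $Z=(Z_1,\ldots,Z_k)$.

A *realization of length $s$* consists of

- a map $\tau:\{1,\ldots,s\}\to\{1,\ldots,k\}$;
- the space $\mathcal V=\mathbb C^n\oplus\mathbb C^{n_{\tau(1)}}\oplus\cdots\oplus\mathbb C^{n_{\tau(s)}}$, with coordinate maps $U_0,\ldots,U_s$;
- matrices $L_j=\sum_{l<j}L_{jl}U_l:\mathcal V\to\mathbb C^{n_{\tau(j)}}$ for $j=1,\ldots,s$;
- a Hermitian matrix $N$ on $\mathcal V$.

It defines polynomial functions $W$ and $\phi$ recursively by

$$
U_0W(Z)=I_n,\qquad U_jW(Z)=Z_{\tau(j)}L_jW(Z),\qquad \phi(Z)=W(Z)^*NW(Z). \tag{2.1}
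$$

Put $s_i=|\tau^{-1}(i)|$ and $\kappa=\sum_is_i^2$, so that $s\le\kappa\le s^2$.

Every Hermitian-valued polynomial expression in which $Z_i$ occurs $s_i$ times has such a realization. To see this, evaluate $\phi(Z)y$ from right to left, without expanding brackets. Record as a new coordinate the result of each multiplication by a variable. This gives $\phi=CW$ with $C$ constant, and we take $N=\frac12(U_0^*C+C^*U_0)$.

For a function $FMF^*+D$, only the occurrences in $F$ need to be counted: if $F^*=CW$, take $N=C^*MC+U_0^*DU_0$. Thus $\kappa=k$ for (1.1), $\kappa=k^2$ for (1.1) with equal variables, and $\kappa=2$ for (1.2).

The *amplification* $\phi^{(d)}$ is obtained by replacing $L_j$ and $N$ with $L_j\otimes I_d$ and $N\otimes I_d$. Its variables have orders $n_id$.

**Problem 2.1.** Determine from the coefficients the two quantities
$$
\nu=\max_Zi_-[\phi(Z)],\qquad \nu_0=n-\min_Zi_+[\phi(Z)].
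$$

These cover all the extremal quantities in [19]. The opposite inertias are obtained from $-\phi$. If $\phi=CW$, then $\phi^2=W^*C^*CW$, and $\max r(\phi)=\nu(-\phi^2)$, $\min r(\phi)=n-\nu_0(\phi^2)$.

**Problem 2.2.** Describe the functions that are positive semi-definite everywhere and, more generally, those for which $\nu$ is small.

**Problem 2.3.** Describe the functions that are convex in the Löwner partial ordering.

Definition (2.1) also makes sense for bounded operators on Hilbert spaces. In that case $i_-$ is the supremum of the dimensions of negative definite subspaces, and we assume $\nu<\infty$. Lemmas 3.2, 3.3, 3.4(a) and 3.5(b), and Theorems 4.2 and 4.3, are proved in this generality.

## 3. Preliminary results

**Lemma 3.1** ([18]). *If $A$ is Hermitian, then*
$$
i_\pm\begin{bmatrix}A&B\\B^*&0\end{bmatrix}=r(B)+i_\pm(A|\ker B^*).
$$

**Lemma 3.2** ([12]). *Let $F$ and $G$ have the same size and finitely many columns. Then $ZF=G$ has a Hermitian solution if and only if $F^*G=G^*F$ and $\ker F\subseteq\ker G$. In this case, one solution is*
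$$
Z=GF^\dagger+(GF^\dagger)^*-(F^\dagger)^*F^*GF^\dagger .
$$

Let $\mathcal T(Z)$ be the range of $W(Z)$. We call $w\in\mathcal V$ a *trajectory* if $w\in\mathcal T(Z)$ for some $Z$. Let $F_i(w)$ and $G_i(w)$ be the matrices with columns $L_jw$ and $U_jw$, respectively, where $\tau(j)=i$. Then
$$
w\in\mathcal T(Z)\iff G_i(w)=Z_iF_i(w)\ \text{ for all } i.
$$

Define the $s\times s$ matrices
$$
\begin{aligned}
\alpha(v,w)&=\textstyle\bigoplus_iF_i(v)^*F_i(w),\\
\beta(v,w)&=\textstyle\bigoplus_i\mathrm i\,[F_i(v)^*G_i(w)-G_i(v)^*F_i(w)],\\
\gamma(v,w)&=\textstyle\bigoplus_iG_i(v)^*G_i(w),
\end{aligned}
$$
where block $i$ occupies the rows and columns $\tau^{-1}(i)$. Write $\alpha(w)=\alpha(w,w)$, and similarly for $\beta$ and $\gamma$.

Let $\mathcal M$ be the real space of Hermitian matrices with this block pattern, with the trace inner product. It has dimension $\kappa$ and contains $\alpha(w)$, $\beta(w)$ and $\gamma(w)$. For $P,\Lambda\in\mathcal M$, put
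$$
\alpha_P=\sum P_{lj}L_j^*L_l,\qquad
\beta_\Lambda=\mathrm i\sum\Lambda_{lj}(L_j^*U_l-U_j^*L_l),\qquad
\gamma_P=\sum P_{lj}U_j^*U_l,
$$
where the sums run over all pairs with $\tau(j)=\tau(l)$. Thus $w^*\alpha_Pw=\operatorname{tr}[P\alpha(w)]$, and similarly for $\beta_\Lambda$ and $\gamma_P$. In particular, $\alpha_P\succcurlyeq0$ and $\gamma_P\succcurlyeq0$ when $P\succcurlyeq0$.

**Lemma 3.3.** *The following hold.*

(a) *A vector $w$ is a trajectory if and only if $\beta(w)=0$ and $\ker\alpha(w)\subseteq\ker\gamma(w)$.*

(b) *$W(Z)^*\beta_\Lambda W(Z)=0$ for all $Z$ and $\Lambda$.*

(c) *If $P\succcurlyeq0$ and $\varepsilon\|Z_i\|^2\le1$ for all $i$, then $W(Z)^*(\varepsilon\gamma_P-\alpha_P)W(Z)\preccurlyeq0$.*

**Proof.** Part (a) is Lemma 3.2 applied to each block, and it implies (b). For (c), note that $G_i=Z_iF_i$ gives $\varepsilon G_i^*G_i\preccurlyeq F_i^*F_i$. $\Box$

The next lemma combines trajectories belonging to different values of $Z$ into trajectories of a single value.

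**Lemma 3.4.** *The following hold.*

(a) *There is a closed subspace $\mathcal U\subseteq\mathcal V$ of codimension at most $(2\kappa+2)\nu$ such that $w^*Nw\ge0$ for every trajectory $w\in\mathcal U$.*

(b) *There is a subspace $\mathcal U\subseteq\mathcal V$ of codimension at most $(2\kappa+2)\nu_0$ such that $w^*Nw>0$ for every nonzero trajectory $w\in\mathcal U$.*

**Proof.** Call $v$ and $w$ *separated* if
$$
v^*w=v^*Nw=0,\qquad\alpha(v,w)=\beta(v,w)=0.
$$
This relation is symmetric. For fixed $v$ it imposes at most $2\kappa+2$ linear conditions on $w$.

Let $w_1,\ldots,w_t$ be pairwise separated nonzero trajectories. Fix $i$, and put
$$
F=[F_i(w_1),\ldots,F_i(w_t)],\qquad G=[G_i(w_1),\ldots,G_i(w_t)].
$$
We have $\beta(w_a,w_b)=0$ for all $a$ and $b$, so $F^*G=G^*F$. The matrices $F_i(w_a)$ have mutually orthogonal ranges. Hence $\sum_aF_i(w_a)c_a=0$ forces $F_i(w_a)c_a=0$, and therefore $G_i(w_a)c_a=0$, for every $a$. By Lemma 3.2, there is one $Z$ with $w_1,\ldots,w_t\in\mathcal T(Z)$.

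Write $w_a=W(Z)y_a$. The $y_a$ are linearly independent because the $w_a$ are orthogonal. The matrix $[y_a^*\phi(Z)y_b]=[w_a^*Nw_b]$ is diagonal. So $t\le\nu$ if all $w_a^*Nw_a<0$, and $t\le\nu_0$ if all $w_a^*Nw_a\le0$.

In each case take a maximal family, and let $\mathcal U$ consist of the vectors separated from all its members. Maximality gives the assertion. $\Box$

We also need a theorem of the alternative for several Hermitian forms. Index bounds of this kind are known from the topology of quadratic maps; see Agrachev and Lerario [1, Corollary 3] for polyhedral cones. We give a direct proof for arbitrary closed convex cones, using a nearest-point argument like that of Bárány [2].

**Lemma 3.5.** *Let $\mathcal U\ne0$ be a complex inner product space, and let $\mathcal E$ be a Euclidean space of dimension $m$. Let $Q:\mathcal U\to\mathcal E$ have Hermitian forms as its coordinates. Let $\Gamma\subseteq\mathcal E$ be a closed convex cone, and put*
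$$
\Gamma^\circ=\{\lambda:\langle\lambda,g\rangle\le0\text{ for all }g\in\Gamma\}.
$$

(a) *If $\dim\mathcal U<\infty$ and $Q(w)\notin\Gamma$ for all $w\ne0$, then $i_\le(\langle\lambda,Q\rangle)\le m/2$ for some unit vector $\lambda\in\Gamma^\circ$.*

(b) *If $b\in\mathcal E$ and $Q(w)\notin b+\Gamma$ for all $w$, then $i_-(\langle\lambda,Q\rangle)\le m/2$ for some unit vector $\lambda\in\Gamma^\circ$.*

**Proof.** (a) Let $f=\operatorname{dist}(\cdot,\Gamma)$. On the unit sphere, $f\circ Q$ attains a minimum $\rho>0$ at some $w_0$. By homogeneity, $f(Q(w))\ge\rho\|w\|^2$ for all $w$. The function $f$ is differentiable outside $\Gamma$, and its gradient $\lambda$ at $Q(w_0)$ is a unit vector in $\Gamma^\circ$.

Let $\mathcal K$ be the kernel of the real derivative of $Q$ at $w_0$. Its real codimension is at most $m$. For $v\in\mathcal K$ and real $t$ we have $Q(w_0\pm tv)=Q(w_0)+t^2Q(v)$. Therefore
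$$
f\big(Q(w_0)+t^2Q(v)\big)\ge\rho\max_\pm\|w_0\pm tv\|^2\ge\rho\,(1+t^2\|v\|^2).
$$
Subtracting $\rho$, dividing by $t^2$ and letting $t\to0$ gives $\langle\lambda,Q(v)\rangle\ge\rho\|v\|^2$. A complex subspace on which $\langle\lambda,Q\rangle\le0$ thus meets $\mathcal K$ trivially. Its real dimension is at most $m$.

(b) Let $\mathcal F\subseteq\mathcal U$ be nonzero and finite-dimensional, and let $\varepsilon>0$. By scaling, $Q(w)-\varepsilon\|w\|^2b\notin\Gamma$ for $w\ne0$. Apply (a) to this map on $\mathcal F$, and let $\varepsilon\to0$. Since $i_-$ is lower semicontinuous, the set of unit vectors $\lambda\in\Gamma^\circ$ with $i_-(\langle\lambda,Q\rangle|\mathcal F)\le m/2$ is nonempty and compact. These sets decrease as $\mathcal F$ increases, so they have a common point. $\Box$

## 4. Main results

We begin with Problem 2.1. For $\varepsilon>0$ and $\Lambda,P\in\mathcal M$, put
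$$
N_\varepsilon(\Lambda,P)=N+\beta_\Lambda+\varepsilon\gamma_P-\alpha_P .
$$
The multipliers $P$ and $\Lambda$ are analogous to the $D$- and $G$-scalings of robust control [5]. Together they contain $2\kappa$ real parameters, whatever the sizes of the matrices. Define
$$
\mu=\lim_{\varepsilon\downarrow0}\ \min_{\Lambda,\ P\succcurlyeq0}i_-[N_\varepsilon(\Lambda,P)+\varepsilon I],\qquad
\mu_0=\lim_{\varepsilon\downarrow0}\ \min_{\Lambda,\ P\succcurlyeq0}i_\le[N_\varepsilon(\Lambda,P)]. \tag{4.1}
$$
Both minima are bounded integers that do not decrease as $\varepsilon\downarrow0$. Hence they are eventually constant.

**Theorem 4.1.** *Let $\phi$ be as given in (2.1). Then*
$$
\nu\le\mu\le(2\kappa+2)\nu+\kappa,\qquad \nu_0\le\mu_0\le(2\kappa+2)\nu_0+\kappa. \tag{4.2}
$$
*Moreover, for every $d\ge1$,*
$$
\max_Zi_-[\phi^{(d)}(Z)]\le d\mu. \tag{4.3}
$$

**Proof.** Fix $Z$. By Lemma 3.3, for all sufficiently small $\varepsilon$,
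$$
W(Z)^*N_\varepsilon(\Lambda,P)W(Z)\preccurlyeq\phi(Z)\qquad\text{for all }\Lambda\text{ and all }P\succcurlyeq0.
$$
Also $i_-[\phi(Z)+\varepsilon W(Z)^*W(Z)]=i_-[\phi(Z)]$ for small $\varepsilon$. This proves $\nu\le\mu$ and $\nu_0\le\mu_0$. The same argument for the amplified realization, whose matrices are $N_\varepsilon(\Lambda,P)\otimes I_d$, proves (4.3).

For the upper bounds, fix $\varepsilon>0$. For $\mu$, take $\mathcal U$ from Lemma 3.4(a) and put $\widetilde N=N+\varepsilon I$. For $\mu_0$, take $\mathcal U$ from Lemma 3.4(b) and put $\widetilde N=N$. In both cases $w^*\widetilde Nw>0$ for every nonzero trajectory $w\in\mathcal U$. We may assume $\mathcal U\ne0$, since otherwise the bounds are trivial.

In $\mathcal E=\mathbb R\oplus\mathcal M\oplus\mathcal M$, put
$$
Q(w)=\big(w^*\widetilde Nw,\ \beta(w),\ \varepsilon\gamma(w)-\alpha(w)\big),\qquad
\Gamma=\{(t,0,G):t\le0,\ G\preccurlyeq0\}. \tag{4.4}
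$$
If $w\in\mathcal U$ and $Q(w)\in\Gamma$, then $w$ is a trajectory by Lemma 3.3(a), and so $w=0$. Since $\dim\mathcal E=2\kappa+1$, Lemma 3.5(a) gives $\lambda_0\ge0$, $\Lambda$ and $P\succcurlyeq0$ such that
$$
\lambda_0\widetilde N+\beta_\Lambda+\varepsilon\gamma_P-\alpha_P
$$
is positive definite on a subspace of codimension at most $\kappa$ in $\mathcal U$. This remains true when $\lambda_0$ is slightly increased. We may therefore divide by $\lambda_0$, and the upper bounds follow. $\Box$

We next solve Problem 2.2. The proof uses repeated restriction to subspaces, in the manner of facial reduction [3], while counting the dimensions lost from each $\mathcal T(Z)$.

**Theorem 4.2.** *Let $\phi$ be as given in (2.1), and put $R=(2\kappa+2)(\nu+\kappa)$. Then*
$$
\phi(Z)=S(Z)^*S(Z)+F(Z)^*G(Z)+G(Z)^*F(Z),\qquad r[G(Z)]\le R\quad\text{for all }Z, \tag{4.5}
$$
*where each of $S$, $F$ and $G$ is a constant matrix times $W$. In particular, if $\phi(Z)\succcurlyeq0$ for all $Z$, then*
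$$
\phi=S^*S+E,\qquad r[E(Z)]\le4\kappa(\kappa+1)\quad\text{for all }Z. \tag{4.6}
$$
*Conversely, any decomposition of the form (4.5) gives $\nu\le\max_Zr[G(Z)]$.*

**Proof.** The converse holds because $\phi(Z)$ is positive semi-definite on $\ker G(Z)$.

Define the *cost* of a closed subspace $\mathcal U\subseteq\mathcal V$ as the supremum over $Z$ of the codimension of $\mathcal U\cap\mathcal T(Z)$ in $\mathcal T(Z)$. Passing to a subspace of codimension $c$ raises the cost by at most $c$. Passing to a subspace with the same trajectories leaves the cost unchanged. Put
$$
J(\mathcal U)=\bigcap_{w\in\mathcal U}\ker\alpha(w),\qquad
\mathcal B(\mathcal U)=\operatorname{span}_{\mathbb R}\{\beta(w):w\in\mathcal U\}.
$$
The *height* of $\mathcal U$ is $s-\dim J(\mathcal U)+\dim\mathcal B(\mathcal U)$. It lies between $0$ and $2\kappa$, and it does not increase on passing to a subspace.

Start with the subspace $\mathcal U$ of Lemma 3.4(a), whose cost is at most $(2\kappa+2)\nu$. Repeat the following two steps.

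*Step 1.* Put $J=J(\mathcal U)$ and
$$
\mathcal U_1=\{w\in\mathcal U:J\subseteq\ker\gamma(w)\}.
$$
This is a closed linear subspace, because $\gamma(w)c=0$ means that $\sum_{\tau(j)=i}c_jU_jw=0$ for all $i$. By Lemma 3.3(a), it has the same trajectories as $\mathcal U$.

If $\mathcal U_1=0$, stop. If its height is smaller than that of $\mathcal U$, restart with $\mathcal U_1$. Otherwise $J(\mathcal U_1)=J$, and we go to Step 2.

*Step 2.* Let $\Delta$ be the orthogonal projector onto $J^\perp$. It lies in $\mathcal M$, because $J$ is a common kernel of block diagonal matrices. In $\mathcal E=\mathbb R\oplus\mathcal B(\mathcal U_1)\oplus\Delta\mathcal M\Delta$, take $\Gamma$ as in (4.4) and put
$$
Q(w)=\big(w^*Nw,\ \beta(w),\ -\alpha(w)\big),\qquad b=(-1,0,-\Delta). \tag{4.7}
$$
Suppose that $w\in\mathcal U_1$ and $Q(w)\in b+\Gamma$. Then $\beta(w)=0$ and $\alpha(w)\succcurlyeq\Delta$, so $\ker\alpha(w)=J\subseteq\ker\gamma(w)$. Thus $w$ is a trajectory with $w^*Nw\le-1$, which is impossible.

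Lemma 3.5(b) therefore gives a nonzero triple $(\lambda_0,\Lambda,P)\in\mathcal E$ with $\lambda_0\ge0$ and $P\succcurlyeq0$, and a closed subspace $\mathcal U_2$ of codimension at most $\kappa$ in $\mathcal U_1$, such that
$$
\lambda_0N+\beta_\Lambda\succcurlyeq\alpha_P\succcurlyeq0\qquad\text{on }\mathcal U_2. \tag{4.8}
$$
If $\lambda_0>0$, stop.

If $\lambda_0=0$, put $\mathcal U_3=\{w\in\mathcal U_2:w^*\beta_\Lambda w=0\}$. By (4.8), this is a closed linear subspace on which
$$
\operatorname{tr}[\Lambda\beta(w)]=\operatorname{tr}[P\alpha(w)]=0.
$$
It contains every trajectory of $\mathcal U_2$. If $\Lambda\ne0$, then $\mathcal B(\mathcal U_3)$ is orthogonal to $\Lambda\in\mathcal B(\mathcal U_1)$, so it is smaller than $\mathcal B(\mathcal U_1)$. If $P\ne0$, then $J(\mathcal U_3)$ contains both $J$ and the range of $P$, which is orthogonal to $J$. In either case the height drops, and we restart with $\mathcal U_3$.

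There are at most $2\kappa$ restarts, and each round raises the cost by at most $\kappa$. We end with a closed subspace $\mathcal U_*$ and a multiplier $\Lambda$ such that $H=N+\beta_\Lambda$ is positive semi-definite on $\mathcal U_*$. The cost of $\mathcal U_*$ is at most
$$
(2\kappa+2)\nu+(2\kappa+1)\kappa\le R.
$$

Let $\Pi$ be the orthogonal projector onto $\mathcal U_*^\perp$, and put
$$
S=[(I-\Pi)H(I-\Pi)]^{1/2}W,\qquad F=\big(H-\tfrac12H\Pi\big)W,\qquad G=\Pi W.
$$
Then $S^*S+F^*G+G^*F=W^*HW$, which equals $\phi$ by Lemma 3.3(b). The rank of $G(Z)$ is the codimension of $\mathcal U_*\cap\mathcal T(Z)$ in $\mathcal T(Z)$, so it is at most $R$. Taking $\nu=0$ gives (4.6). $\Box$

When the coefficients have no combination of low rank, a single multiplier suffices.

**Theorem 4.3.** *Put $R_0=(2\kappa+2)\nu+\kappa$. Suppose that, for every $i$, each combination $\sum_{\tau(j)=i}c_jL_j$ with $c\ne0$ has rank greater than $R_0$. Then*
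$$
\nu\le\min_{\Lambda\in\mathcal M}i_-(N+\beta_\Lambda)\le R_0 .
$$
*Consequently $\phi=S^*S-G^*G$, where $S$ and $G$ are constant matrices times $W$, and $G$ has at most $R_0$ rows.*

**Proof.** The lower bound follows from Lemma 3.3(b). For the upper bound, take $\mathcal U$ from Lemma 3.4(a); we may assume $\mathcal U\neq0$. Use (4.7) with $\mathcal E=\mathbb R\oplus\mathcal M\oplus\mathcal M$ and $\Delta=I_s$. As before, $Q(w)\notin b+\Gamma$ on $\mathcal U$. We obtain a nonzero triple with $\lambda_0\ge0$, $P\succcurlyeq0$ and
$$
i_-(\lambda_0N+\beta_\Lambda)\le i_-(\lambda_0N+\beta_\Lambda-\alpha_P)\le R_0\qquad\text{on }\mathcal V.
$$
It remains to exclude $\lambda_0=0$.

Suppose that $\lambda_0=0$ and $\Lambda\ne0$. Let $p$ be the largest index of a nonzero column of $\Lambda$. Since $L_jU_p^*=0$ for $j\le p$, we have
$$
U_p\beta_\Lambda=-\mathrm i\sum_l\Lambda_{lp}L_l,\qquad U_p\beta_\Lambda U_p^*=0.
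$$
Lemma 3.1, applied to a finite-dimensional compression if necessary, gives $i_-(\beta_\Lambda)>R_0$. This is a contradiction.

Suppose that $\lambda_0=0$ and $\Lambda=0$. Then $P\succcurlyeq cc^*$ for some $c\ne0$ supported in one block. Hence $i_-(-\alpha_P)\ge r(\sum c_jL_j)>R_0$, again a contradiction.

The last assertion follows by splitting $N+\beta_\Lambda$ into its positive and negative parts. $\Box$

**Corollary 4.4.** *Let $\mathcal A$ be a $C^*$-algebra of operators on a Hilbert space $\mathscr H$ that contains the identity and no nonzero operator of finite rank. Let $\phi$ be a square matrix whose entries are polynomial expressions in elements of $\mathcal A$ and self-adjoint variables $Z_i\in B(\mathscr H)$. If $\phi(Z)\succcurlyeq0$ for all $Z$, then $\phi=S^*S$ for a matrix $S$ of such expressions.*

**Proof.** Take a shortest realization on $\mathcal V=\mathscr H^n\oplus\mathscr H^s$ in which $N$ and the $L_j$ are matrices over $\mathcal A$. A nontrivial relation $\sum_{\tau(j)=i}c_jL_j=0$ would give $\sum c_jU_jW=0$. The last coordinate involved could then be eliminated, which would shorten the realization.

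So every nontrivial combination is nonzero, and hence has infinite rank. By Theorem 4.3, the negative part of some $N+\beta_\Lambda$ has finite rank. It is a matrix over $\mathcal A$, so it is zero. Take $S=(N+\beta_\Lambda)^{1/2}W$. $\Box$

Every unital $C^*$-algebra has a faithful representation of this kind. For $\mathcal A=\mathbb CI$, positivity on all matrices implies positivity on $B(\mathscr H)$, by taking strong limits of compressions. Thus the Helton–McCullough sum-of-squares theorem is a special case.

## 5. The convexity of polynomial matrix-valued functions

The function $\phi$ is *convex* if
$$
\phi\big(\tfrac12Z+\tfrac12Z'\big)\preccurlyeq\tfrac12\phi(Z)+\tfrac12\phi(Z')\qquad\text{for all }Z,Z'.
$$
Write $\phi=\sum_{e=0}^{2s}\phi_e$, where $\phi_e$ is homogeneous of degree $e$.

**Theorem 5.1.** *Let $\phi$ be as given in (2.1), and suppose that it is convex. Then $\phi_0+\phi_1+\phi_2$ is convex, and*
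$$
r[\phi(Z)-\phi_0-\phi_1(Z)-\phi_2(Z)]\le104\,s\kappa\qquad\text{for all }Z.
$$

**Proof.** Let $\psi(Z,H)$ be the coefficient of $t^2$ in $\phi(Z+tH)$. Convexity gives $\psi\succcurlyeq0$. In particular $\phi_2(H)=\psi(0,H)\succcurlyeq0$, which proves the first assertion.

Write $W(Z+tH)y=w^0+tw^1+t^2w^2+\cdots$, and put $w^{-1}=0$. Then
$$
U_jw^a=Z_{\tau(j)}L_jw^a+H_{\tau(j)}L_jw^{a-1},\qquad
y^*\psi y=\sum_{a+b=2}(w^a)^*Nw^b .
$$
These equations define a realization of $\psi$ in which $Z_i$ occurs $3s_i$ times and $H_i$ occurs $2s_i$ times. Its parameter is $13\kappa$. The construction commutes with amplification, so $\psi^{(2)}$ is the coefficient of $t^2$ in $\phi^{(2)}(Z+tH)$. By (4.2) and (4.3), every value of $\psi^{(2)}$ has at most $26\kappa$ negative eigenvalues.

Fix $Z$. For real $\xi$ and $\delta\ne0$, put
$$
G=\begin{bmatrix}0&0\\0&\xi\end{bmatrix},\qquad T=\begin{bmatrix}1&\delta\\\delta&0\end{bmatrix}.
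$$
Since $\phi^{(2)}(Z\otimes(G+tT))=\sum_e\phi_e(Z)\otimes(G+tT)^e$, we have
$$
\psi^{(2)}(Z\otimes G,Z\otimes T)=\sum_{e\ge2}\phi_e(Z)\otimes\sum_{a+b+c=e-2}G^aTG^bTG^c.
$$
Apply the congruence $I_n\otimes\operatorname{diag}(1,\delta^{-1})$ and let $\delta\to0$. Writing $\phi_e$ for $\phi_e(Z)$, we obtain
$$
i_-\begin{bmatrix}
\phi_2&\sum_{e\ge2}\xi^{e-2}\phi_e\\[2pt]
\sum_{e\ge2}\xi^{e-2}\phi_e&\sum_{e\ge2}(e-1)\xi^{e-2}\phi_e
\end{bmatrix}\le26\kappa. \tag{5.1}
$$
This is a block version of Kraus's matrix of second divided differences.

Let $p\ge3$, and suppose that all forms $\phi_e$ with $e>p$ vanish on a subspace $\mathcal Y$. Let $A$ be the compression of $\phi_p$ to $\mathcal Y$. Restrict (5.1) to $\mathcal Y\oplus\mathcal Y$, divide by $\xi^{p-2}$ and let $\xi\to+\infty$. Lemma 3.1 gives
$$
r(A)\le i_-\begin{bmatrix}0&A\\A&(p-1)A\end{bmatrix}\le26\kappa.
$$
Now replace $\mathcal Y$ by $\ker A$.

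Starting from $\mathcal Y=\mathbb C^n$ and descending from $p=2s$ to $p=3$, we find a subspace of codimension at most $52s\kappa$ on which the form $\sum_{e\ge3}\phi_e$ vanishes. The rank of this form is at most twice that codimension. $\Box$

## 6. A closed-form formula for multiple quadratic matrix-valued functions

For (1.1), the multipliers and the additive term can both be removed. For $\mathcal I\subseteq\{1,\ldots,k\}$, let $B_{\mathcal I}$ be the block column of the $B_i$ with $i\in\mathcal I$. Let $A_{\mathcal I'}$ be the block row of the $A_i$ with $i\notin\mathcal I$. Put
$$
N_{\mathcal I}=\begin{bmatrix}
D+CMC^*&CMB_{\mathcal I}^*&A_{\mathcal I'}\\
B_{\mathcal I}MC^*&B_{\mathcal I}MB_{\mathcal I}^*&0\\
A_{\mathcal I'}^*&0&0
\end{bmatrix},\qquad m_\pm=\min_{\mathcal I}i_\pm(N_{\mathcal I}).
$$

**Theorem 6.1.** *Let $\phi$ be as given in (1.1). Then*
$$
\frac{m_\pm}{k+1}\le\max_{X_1,\ldots,X_k}i_\pm[\phi(X_1,\ldots,X_k)]\le m_\pm .
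$$

**Proof.** We treat $i_-$; the other case is symmetric. Put $H=N_{\{1,\ldots,k\}}$ and $w=(y,u_1,\ldots,u_k)$. Then $y^*\phi y=w^*Hw$ when $u_i=X_i^*A_i^*y$ for all $i$. Let $\mathcal V_{\mathcal I}$ be the subspace on which $u_i=0$ and $A_i^*y=0$ for all $i\notin\mathcal I$. By Lemma 3.1,
$$
i_-(N_{\mathcal I})=r(A_{\mathcal I'})+i_-(H|\mathcal V_{\mathcal I}). \tag{6.1}
$$
Restricting $y$ to $\ker A_{\mathcal I'}^*$ places $w$ in $\mathcal V_{\mathcal I}$. Hence $\nu\le m_-$.

Call $w$ *admissible* if $u_i=0$ whenever $A_i^*y=0$. Take a maximal family of admissible vectors $w_a$ such that
$$
w_a^*Hw_a<0,\qquad w_a^*Hw_b=0,\qquad y_a^*A_iA_i^*y_b=0\qquad(a\ne b,\ 1\le i\le k).
$$
For each $i$ the vectors $A_i^*y_a$ are orthogonal, so one choice of $X_1,\ldots,X_k$ produces the whole family. It therefore has at most $\nu$ members. By maximality, there is a subspace $\mathcal U$ of codimension $c\le(k+1)\nu$ in which every admissible vector satisfies $w^*Hw\ge0$.

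Put $\mathcal U_{\mathcal I}=\{w\in\mathcal U:u_l=0\text{ for }l\notin\mathcal I\}$. Start with $\mathcal I=\{1,\ldots,k\}$. As long as there is an $i\in\mathcal I$ such that $A_i^*y$ vanishes on $\mathcal U_{\mathcal I}$, delete $i$ from $\mathcal I$.

At the end, $\mathcal U_{\mathcal I}\subseteq\mathcal V_{\mathcal I}$. The vectors with $A_i^*y\ne0$ for all $i\in\mathcal I$ are admissible and dense in $\mathcal U_{\mathcal I}$, so $H\succcurlyeq0$ on $\mathcal U_{\mathcal I}$. The codimension of $\mathcal U_{\mathcal I}$ in $\mathcal V_{\mathcal I}$ is at most $c-r(A_{\mathcal I'})$. By (6.1), $m_-\le c$. $\Box$

For $k=1$, $m_\pm$ is the exact value found in [19, Theorem 4.1]. The case $m_\pm=0$ gives the semi-definiteness criteria in [19, Theorem 6.1(a), (b)].

## 7. Computation and sharpness of the bounds

**Theorem 7.1.** *Suppose that a realization with $s\ge1$ has entries in $\mathbb Q(\mathrm i)$ and total bit size $\ell$. Then the following can be done in time $\ell^{O(\kappa)}$.*

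(a) *Decide whether $\phi(Z)\succcurlyeq0$ for all $Z$, and whether $\phi(Z)\succ0$ for all $Z$.*

(b) *Compute $\mu$ and $\mu_0$, and hence determine $\nu$ and $\nu_0$ within a factor $3\kappa+2$.*

**Proof.** We use two known algorithms.

- Let $p$ be an integer polynomial of degree $d$, and let $Q$ consist of $m$ integer polynomials of degree at most two in $v$ real variables. Solvability of $p(Q(x))=0$ is decidable in time $(dv)^{O(m)}$ times a polynomial in the bit size [6, Theorem 1.2].
- A real sentence with two quantifier blocks of sizes $a$ and $b$, involving $m$ integer polynomials of degree at most $d$, is decidable in time $(md)^{O(ab)}$ times a polynomial in the bit size. The algorithm makes $(md)^{O(a+b)}$ evaluations of the Boolean function of the signs [17, Theorem 1.1].

(a) The inclusion $\ker\alpha(w)\subseteq\ker\gamma(w)$ means that $\gamma(w)=T\alpha(w)$ for a complex matrix $T$ with the block pattern of $\mathcal M$. By Lemma 3.3(a), semi-definiteness fails exactly when
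$$
\|\beta(w)\|_F^2+\|\gamma(w)-T\alpha(w)\|_F^2+(w^*Nw+1)^2=0
$$
has a solution $(w,T)$, where $\|\cdot\|_F$ is the Frobenius norm. The left side is a quartic in $5\kappa+1$ real polynomials of degree at most two, so the first algorithm applies. For definiteness, replace the last term by $(w^*Nw+t^2)^2+(w^*w-1)^2$, with $t$ real.

(b) We have $\mu\ge q$ if and only if there is an $\varepsilon>0$ such that $i_-[N_\varepsilon(\Lambda,T^2)+\varepsilon I]\ge q$ for all $\Lambda,T\in\mathcal M$. By Descartes' rule, the inertia is determined by the signs of the coefficients of the characteristic polynomial. These coefficients have degree at most $3\dim\mathcal V$ in $2\kappa+1$ real variables, and they can be computed by interpolation. So the second algorithm applies. The same argument computes $\mu_0$.

Finally, (a) detects the cases $\nu=0$ and $\nu_0=0$. In all other cases (4.2) gives the factor $3\kappa+2$. $\Box$

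In particular, Theorem 7.1(a) gives an exact semi-definiteness test for (1.1) with equal variables. It runs in polynomial time for each fixed $k$.

**Example 7.2.** *The factors in Theorems 4.1 and 6.1 have the right order, even for large $\nu$.* We adapt the Wronskian argument for subspace designs in [7].

Let $p\ge1$. Embed the polynomials of degree less than $kp$ in $(\mathbb C^{4p})^k$ by their first $4p$ Taylor coefficients at $1,\ldots,k$. Let $\Pi$ be the orthogonal projector onto the image $\mathcal P$. Put
$$
M=t(I-\Pi)-\Pi,\qquad \phi=XMX^*,\qquad X=\operatorname{diag}(X_1,\ldots,X_k),\quad X_i\in\mathbb C^{p\times4p}.
$$

We claim that $\nu<2p$ for large $t$. Otherwise, a limit of negative subspaces as $t\to\infty$ gives a $2p$-dimensional subspace of $\mathcal P$ whose $k$ projections all have dimension at most $p$. At each of the $k$ points, $p$ independent members of this subspace then vanish to order at least $4p$. Its Wronskian has at least $kp(2p+1)$ zeros, counted with multiplicity. But the Wronskian is nonzero and has degree less than $2kp^2$, a contradiction.

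If $\mathcal I$ omits $j$ indices, the part of $\mathcal P$ supported on $\mathcal I$ has dimension at least $kp-4pj$. By (6.1),
$$
m_-\ge\min_j\big(pj+\max\{0,\,kp-4pj\}\big)\ge kp/4>k\nu/8 .
$$
Theorem 6.1 then shows that $\nu\to\infty$ as $p\to\infty$.

The same lower bound holds for $\mu$ in the natural realization, where $\kappa=k$. Let $y_i$ be the blocks of $y$, and let $u_i$ be the coordinates recording $X_i^*y_i$. Set the remaining coordinates to zero. Then $\beta_\Lambda$ vanishes, and the first form in (4.1) becomes
$$
\sum_i(\varepsilon-P_{ii})\|y_i\|^2+u^*Mu+\varepsilon\sum_i(1+P_{ii})\|u_i\|^2 .
$$
For $\varepsilon<1/2$, the preceding count applies with $\mathcal I=\{i:P_{ii}\le\varepsilon\}$.

**Example 7.3.** *The remainder in (4.6) can need rank proportional to $\kappa$.* Let
$$
f(z)=z_1^4z_2^2+z_1^2z_2^4+z_3^6-3z_1^2z_2^2z_3^2
$$
be Motzkin's form. Let $\phi$ be the diagonal matrix formed from $q$ copies of $f$ in independent real variables. Then $\nu=0$ and $\kappa=192q$. Suppose that $\phi=S^*S+E$, where $S$ is any matrix polynomial and $r(E)\le\rho$ everywhere. We show that $q\le84\rho$.

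Set all $q$ triples of variables equal to $z$. Choose points $\zeta_1,\ldots,\zeta_{84}\in\mathbb R^3$ whose values determine every polynomial of degree at most six. If $q>84\rho$, then for each $t>0$ there is a unit vector $y_t$ annihilated by all the matrices $E(t\zeta_a)$.

The polynomial $y_t^*E(z)y_t$ has bounded coefficients and vanishes at the points $t\zeta_a$. So its coefficients of degree $e\le6$ are $O(t^{7-e})$. Any limit point $y$ of $y_t$ as $t\to0$ therefore satisfies
$$
\|S(z)y\|^2=f(z)+O(\|z\|^7).
$$
Comparing the terms of lowest degree makes $f$ a sum of squares, which is false.

**Example 7.4.** *Computing $\nu$ exactly is NP-hard for a fixed expression with $\kappa=25$.* Let $a=(a_1,\ldots,a_n)^T$ have positive integer entries. Let $\mathbf 1$ be the all-ones vector, $e_1$ the first unit vector, $T=\operatorname{diag}(1,\ldots,n)$ and $\varepsilon^{-1}=(n+4)\sum a_j$. Put
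$$
F(Z)=\begin{bmatrix}ZT-TZ\\Z^2-I_n\\a^*Z\mathbf 1e_1^*\end{bmatrix},\qquad\phi=F^*F-\varepsilon^2I_n.
$$
If $\sum a_j\sigma_j=0$ for some signs $\sigma_j=\pm1$, then $Z=\operatorname{diag}(\sigma_j)$ gives $\nu=n$.

Conversely, $\nu=n$ gives $\|F(Z)\|<\varepsilon$ for some $Z$. The off-diagonal entries of $Z$ then have modulus less than $\varepsilon$, and each diagonal entry is within $2\varepsilon$ of a sign $\sigma_j$. Hence
$$
\Big|\sum a_j\sigma_j\Big|<\varepsilon+(n+1)\varepsilon\sum a_j<1,
$$
so the sum is zero. Thus deciding whether $\nu=n$ solves the NP-complete partition problem [4].

## 8. Concluding remarks

For every polynomial matrix-valued function, we have determined the maximal rank and inertias up to constants depending only on the numbers of occurrences of the variables. For the minimal rank and inertias, the corresponding statement concerns their distance from $n$. We have also shown that the sum-of-squares and convexity theorems for noncommutative polynomials hold at each fixed size, with arbitrary coefficients, modulo terms of bounded rank. The following problems remain.

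(i) Find the best bound on the rank of the remainder in (4.6). By Theorem 4.2 and Example 7.3, its order lies between $\kappa$ and $\kappa^2$.

(ii) Extend Theorems 4.1 and 4.2 to expressions containing inverses.

(iii) Decide whether, for fixed $\kappa$, the maximal inertias can be approximated in polynomial time within every factor greater than one.

## References

[1] A. Agrachev, A. Lerario, Systems of quadratic inequalities, arXiv:1012.5731.

[2] I. Bárány, A generalization of Carathéodory's theorem, *Discrete Math.* 40 (1982) 141–152.

[3] J. M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981) 495–530.

[4] M. R. Garey, D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[5] M. K. H. Fan, A. L. Tits, J. C. Doyle, Robustness in the presence of mixed parametric uncertainty and unmodeled dynamics, *IEEE Trans. Automat. Control* 36 (1991) 25–38.

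[6] D. Grigoriev, D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Comput. Complexity* 14 (2005) 20–52.

[7] V. Guruswami, S. Kopparty, Explicit subspace designs, *Combinatorica* 36 (2016) 161–185.

[8] D. M. Hay, J. W. Helton, A. Lim, S. McCullough, Non-commutative partial matrix convexity, arXiv:0804.0633; J. W. Helton, J. E. Pascoe, R. Tully-Doyle, V. Vinnikov, Convex entire noncommutative functions are polynomials of degree two or less, arXiv:1501.06000.

[9] J. W. Helton, "Positive" noncommutative polynomials are sums of squares, *Ann. of Math.* 156 (2002) 675–694.

[10] J. W. Helton, S. McCullough, Convex noncommutative polynomials have degree two or less, *SIAM J. Matrix Anal. Appl.* 25 (2004) 1124–1139.

[11] A. Jindal, I. Klep, S. McCullough, Positive operator-valued noncommutative polynomials are squares, arXiv:2511.06487; A. Jindal, I. Klep, J. Volčič, Noncommutative rational Positivstellensätze with operator coefficients, arXiv:2611.17493; A. Jindal, I. Klep, J. Levenson, S. McCullough, Fejér–Riesz factorization for free products, arXiv:2611.08554.

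[12] C. G. Khatri, S. K. Mitra, Hermitian and nonnegative definite solutions of linear matrix equations, *SIAM J. Appl. Math.* 31 (1976) 579–585.

[13] I. Klep, Š. Špenko, J. Volčič, Positive trace polynomials and the universal Procesi–Schacher conjecture, *Proc. London Math. Soc.* 117 (2018) 1101–1134.

[14] Y. Liu, Y. Tian, Max-min problems on the ranks and inertias of the matrix expressions $A-BXC\pm(BXC)^*$ with applications, *J. Optim. Theory Appl.* 148 (2011) 593–622.

[15] S. McCullough, Factorization of operator-valued polynomials in several non-commuting variables, *Linear Algebra Appl.* 326 (2001) 193–203.

[16] T. S. Motzkin, The arithmetic-geometric inequality, in: *Inequalities*, Academic Press, 1967, 205–224.

[17] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, *J. Symbolic Comput.* 13 (1992) 255–299.

[18] Y. Tian, Equalities and inequalities for inertias of Hermitian matrices with applications, *Linear Algebra Appl.* 433 (2010) 263–296.

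[19] Y. Tian, Closed-form formulas for calculating the extremal ranks and inertias of a quadratic matrix-valued function and their applications, arXiv preprint, January 2013.
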